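# Signs and minimal polynomials of Schur complement based preconditioners for block tridiagonal saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$-tuple block tridiagonal saddle point matrices, not necessarily symmetric, whose diagonal blocks after the first vanish and whose nested Schur complements are invertible. We ask how the signs in front of the exact Schur complements in a block-diagonal preconditioner affect the degree of the minimal polynomial. The largest degree $\nu_n$ over these matrices is also the worst-case GMRES iteration count, in the Euclidean norm and exact arithmetic, for every tolerance below one. We prove that the preconditioned matrix is diagonalizable for all signs. Equal signs give the smallest degree, $\nu_n\sim 4n^2/\pi^2$. The alternating, positively stable signs give the largest, $n(n+1)/2$. For $n\ge10$ we find all minimizers. Along an infinite sequence of signs, $\nu_n\sim n^2/2$ unless the sequence is periodic, and every nonconstant sequence obeys the sharp bound $\liminf\nu_n/n^2\ge\frac13+\frac4{3\pi^2}$. Replacing the signs by nonzero complex weights cannot bring $\nu_n$ below $\frac43n^{3/2}-O(n)$.

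**Keywords** Schur complement; block tridiagonal systems; minimal polynomial; GMRES; common zeros; reduction modulo 2.

## 1. Introduction

Constrained least squares, dual-dual finite element methods and domain decomposition give rise to saddle point systems with several levels of constraints [2]. We study the matrices

$$
\mathcal A_n=\begin{bmatrix}A_1&B_1^T&&\\ C_1&0&\ddots&\\ &\ddots&\ddots&B_{n-1}^T\\ &&C_{n-1}&0\end{bmatrix},\tag{1.1}
$$

with square diagonal blocks of sizes $m_1,\dots,m_n\ge 1$. Our only assumption is that the nested Schur complements

$$S_1=A_1,\qquad S_{i+1}=C_iS_i^{-1}B_i^T$$

are invertible. For signs $\sigma_i=\pm1$, normalized by $\sigma_1=1$, we set

$$\mathcal P_\sigma=\operatorname{diag}(\sigma_1S_1,\dots,\sigma_nS_n),\qquad \mathcal T_\sigma=\mathcal P_\sigma^{-1}\mathcal A_n .$$

Let $\nu_n(\sigma)$ be the largest degree of the minimal polynomial of $\mathcal T_\sigma$ over all such $\mathcal A_n$.

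A low degree is the classical reason for using Schur complements [8, 9]. For equal signs and symmetric matrices with positive definite $S_i$, Sogn and Zulehner [11] determined the eigenvalues for every $n$. Cai, Ju and Li [3] gave annihilating polynomials for all four sign choices when $n=3$. For general $n$ they proved that alternating signs are positively stable, and they obtained an annihilating polynomial under the additional hypothesis that $\mathcal T_\sigma$ is diagonalizable. Later work includes other positive definite preconditioners [10] and eigenvalue bounds for the positive definite block-diagonal one [1]. As far as we know, the minimal polynomials of the $2^{n-1}$ preconditioners $\mathcal P_\sigma$ have not been compared.

In this paper we determine which signs make the degree small. The problem is to count common roots in a three-term recurrence. Common roots have been studied for two orthogonal polynomials [5] and for recurrences whose coefficients do not depend on the index [13]. The closely related tridiagonal sign matrices have been studied for the location of their spectra [7]. Our starting point is that all sign choices coincide modulo 2, so that reduction can separate roots, as in Gleason's argument in complex dynamics. This removes the diagonalizability hypothesis of [3] and identifies the best and the worst signs.

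We then prove a rigidity theorem. A saving of order $n^2$ over the worst signs forces a long periodic initial segment. For infinite sign sequences, the values of $\liminf\nu_n/n^2$ below $\frac12$ can accumulate only at $\frac12$, and the two smallest are

$$\frac4{\pi^2}=0.4052\ldots,\qquad \frac13+\frac4{3\pi^2}=0.4684\ldots .$$

The first belongs to equal signs. The second is attained by repeating the word $(+,-,+)$.

The paper is organized as follows. Section 2 illustrates the method on twofold problems. Section 3 treats the $n$-tuple case and finds the extremal signs. Periodicity is proved in Section 4, and the sharp bound for nonconstant signs in Section 5. Section 6 contains concluding remarks, and one lemma is proved in the appendix.

## 2. Signed preconditioners for twofold saddle point systems

For $n=3$, the matrix $\mathcal T_\sigma$ is annihilated by $(\lambda-1)p_2p_3$, with the following factors (see [3], or Lemma 3.1).

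| $\sigma$ | $p_2$ | $p_3$ |
|---|---|---|
| $(+,+,+)$ | $\lambda^2-\lambda-1$ | $\lambda^3-\lambda^2-2\lambda+1$ |
| $(+,+,-)$ | $\lambda^2-\lambda-1$ | $\lambda^3-\lambda^2-1$ |
| $(+,-,+)$ | $\lambda^2-\lambda+1$ | $\lambda^3-\lambda^2+2\lambda-1$ |
| $(+,-,-)$ | $\lambda^2-\lambda+1$ | $\lambda^3-\lambda^2+1$ |

Modulo 2, every product becomes

$$(\lambda+1)(\lambda^2+\lambda+1)(\lambda^3+\lambda^2+1).$$

These factors are distinct and irreducible over $\mathbb F_2$. Each product therefore has six distinct roots, and $\mathcal T_\sigma$ is diagonalizable.

**Remark 1.** The restriction to signs matters. The weight $\sigma_2=-4$ gives $p_2=(\lambda-\frac12)^2$ and a Jordan block when $m_2>m_3$.

## 3. Signed preconditioners for $n$-tuple block tridiagonal problems

We first allow arbitrary nonzero complex weights with $\sigma_1=1$. Put $b_0=1$ and $b_i=1/(\sigma_i\sigma_{i+1})$, and define

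$$p_{-1}=p_0=1,\qquad p_{k+1}=\lambda p_k-b_kp_{k-1}\quad(k\ge0).\tag{3.1}$$

Then $p_k$ is the characteristic polynomial of the $k\times k$ tridiagonal matrix $J_k$ with diagonal $(1,0,\dots,0)$ and entries $(J_k)_{i,i\pm1}=1/\sigma_i$.

**Lemma 3.1.** *Set $m_{n+1}=0$. The matrix $\mathcal T_\sigma$ is similar to the direct sum of $m_k-m_{k+1}$ copies of $J_k$, for $k=1,\dots,n$. Its minimal polynomial is the least common multiple of the $p_k$ with $k\in K=\{k:m_k>m_{k+1}\}$.*

*Proof.* Let $U_i=S_i^{-1}B_i^T$ and $L_i=S_{i+1}^{-1}C_i$, and put $L_n=0$. For $i<n$ we have $L_iU_i=I$, so

$$\mathbb C^{m_i}=\ker L_i\oplus U_i\mathbb C^{m_{i+1}}=\bigoplus_{k\ge i}U_i\cdots U_{k-1}\ker L_k .$$

For each vector $y$ in a basis of $\ker L_k$, place $U_i\cdots U_{k-1}y$ in block $i$, for $i=1,\dots,k$. These $k$ vectors span an invariant subspace on which $\mathcal T_\sigma$ has the matrix $J_k$. Since $J_k$ is unreduced tridiagonal, its minimal polynomial is $p_k$. ∎

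In particular,

$$\nu_n(\sigma)=\deg\operatorname{lcm}(p_1,\dots,p_n).$$

The polynomials $q_k(\lambda)=(-1)^kp_k(-\lambda)$ form a second solution of the recurrence. Set

$$D_{j,k}=\tfrac12(q_kp_j-p_kq_j).\tag{3.2}$$

The recurrence gives $D_{j,j}=0$ and $D_{j,j+1}=b_0\cdots b_j$, which equals $\sigma_{j+1}$ in the case of signs. Hence $p_j$ and $q_j$ are coprime. For $k>j$, the quotient $D_{j,k}/D_{j,j+1}$ is the characteristic polynomial of the submatrix of $J_k$ with indices $j+2,\dots,k$. It has degree $k-j-1$.

From now on the $\sigma_i$ are signs, except in Theorem 3.5. In the spirit of [6], the degree is the exact worst-case iteration count.

**Theorem 3.2.** *Let $0<\rho<1$. GMRES applied to $\mathcal T_\sigma$ terminates within $\nu_n(\sigma)$ steps in exact arithmetic. There are a real symmetric matrix (1.1), with $A_1$ positive definite, and an initial residual for which the relative Euclidean residual exceeds $\rho$ after $\nu_n(\sigma)-1$ steps.*

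*Proof.* Only the second statement needs proof. Take the direct sum of $k$ copies of the equal-sign matrix $J_k$, for $k=1,\dots,n$, and group the unknowns by their position in $J_k$. This gives a symmetric matrix $\mathcal H$ of the form (1.1) with all $S_i=I$. Its preconditioned matrix $\mathcal T_0$ consists of $k$ copies of each signed $J_k$.

Let $\mathbf r$ have the component $e_l$ in the $l$-th copy of $J_k$. The first block of $p(\mathcal T_0)\mathbf r$ lists the first rows of all the matrices $p(J_k)$. Since $e_1^T$ is a cyclic row vector for $J_k$, this block vanishes only if every $p_k$ divides $p$. The first blocks of $\mathcal T_0^i\mathbf r$, $0\le i<\nu_n$, are therefore independent.

Choose a real invertible $X_1$ that makes them orthonormal. Put $X=\operatorname{diag}(X_1,tI,\dots,tI)$ and $\mathcal A_n=X^{-T}\mathcal HX^{-1}$, so that $\mathcal T_\sigma=X\mathcal T_0X^{-1}$. If $p(0)=1$ and $\deg p<\nu_n$, then $\|p(\mathcal T_\sigma)X\mathbf r\|\ge1$. On the other hand, $\|X\mathbf r\|\to1$ as $t\to0$. ∎

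Fix a prime of $\overline{\mathbb Q}$ above 2, with valuation ring $\mathcal O$ and residue field $\overline{\mathbb F}_2$. A bar denotes reduction. The roots of a polynomial in $\mathcal O[\lambda]$ with leading coefficient $\pm1$ lie in $\mathcal O$, and they reduce, with multiplicities, to the roots of its reduction. We write $p_k^+$ and $\nu_n^+$ in the case of equal signs, and $\varphi$ for Euler's function.

**Theorem 3.3.** *For every matrix (1.1) and all signs, $\mathcal T_\sigma$ is diagonalizable. With $K$ as in Lemma 3.1, the degree $\nu$ of its minimal polynomial satisfies*

$$\frac12\sum_{\substack{d>1:\ d\mid 2k+1\\ \text{for some }k\in K}}\varphi(d)\ \le\ \nu\ \le\ \sum_{k\in K}k.\tag{3.3}$$

*Equal signs attain the lower bound, and alternating signs attain the upper bound. In particular,*

$$\nu_n^+=\frac12\sum_{k=1}^n\varphi(2k+1)=\frac{4n^2}{\pi^2}+O(n\log n),\qquad \nu_n^+\le\nu_n(\sigma)\le\frac{n(n+1)}2 .$$

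*Proof.* Induction on (3.1) gives

$$p_k^+(z+z^{-1})=\frac{z^{k+1}+z^{-k}}{z+1},\qquad p_k\equiv p_k^+\pmod 2.\tag{3.4}$$

So $\bar p_k$ has the $k$ distinct roots $\zeta+\zeta^{-1}$, where $\zeta^{2k+1}=1$ and $\zeta\ne1$. Hence $p_k$ has simple roots, and $\mathcal T_\sigma$ is diagonalizable by Lemma 3.1.

There are at least as many distinct eigenvalues as distinct reductions, which is the lower bound. The complex roots of $p_k^+$ are the numbers $-(\zeta+\zeta^{-1})$ with $\zeta^{2k+1}=1\ne\zeta$, so equal signs give equality. The asymptotic formula follows from the classical estimate

$$\sum_{t\le x,\ t\text{ odd}}\varphi(t)=\frac{2x^2}{\pi^2}+O(x\log x).\tag{3.5}$$

For alternating signs, $J_k-e_1e_1^T$ is skew-symmetric, and every eigenvector of $J_k$ has a nonzero first entry. Thus the roots of $p_k$ have positive real parts, as in [3]. A common root of $p_j$ and $p_k$, $j<k$, would also be a root of $D_{j,k}$, and hence an eigenvalue of a real skew-symmetric matrix. So the $p_k$ are pairwise coprime. ∎

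For $n=3,4,7,10$, equal signs give $6,9,24,47$, while alternating signs give $6,10,28,55$.

**Theorem 3.4.** *Let $n\ge10$, and let $n_0$ be the largest $k\le n$ for which $2k+1$ is composite. Then $\nu_n(\sigma)=\nu_n^+$ if and only if $\sigma_1=\dots=\sigma_{n_0}$.*

*Proof.* If $2k+1$ is prime, then $p_k$ is coprime to all its predecessors, by reduction modulo 2. This proves sufficiency.

Conversely, suppose $\nu_n=\nu_n^+$. Then distinct roots have distinct reductions, so $p_j\mid p_k$ whenever $2j+1\mid 2k+1$ and $k\le n$.

The choice $j=1$ shows that $D_{3i-2,3i+1}=\pm(\lambda^2-b_{3i})$ vanishes at 1. Hence $b_3=b_6=b_9=1$.

For $k=3j+1\le n$, the even polynomial $D_{j,k}$ has degree $2j$ and is divisible by $p_j$. It therefore equals $\pm p_jq_j$. Comparing the coefficients of $\lambda^{2j-2}$ and the constant terms gives

$$\sum_{i=j+2}^{3j}b_i=1+2\sum_{i=1}^{j-1}b_i,\qquad b_{j+2}b_{j+4}\cdots b_{3j}=1.$$

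For $j=2$ we obtain $b_4=1$ and then $b_1=b_5=1$. For $j=3$ we obtain $b_7=1$ and then $b_2=b_8=1$. For $j\ge4$, the first equation inductively forces $b_{j+2}=\dots=b_{3j}=1$. So the signs agree up to the largest index $n_1\le n$ that is congruent to 1 modulo 3.

It remains to treat $k=n_0>n_1$. Then $k\le n_1+2$, the number $2k+1$ is prime to 3, and

$$p_k=p_k^++(1-b_{k-2})\lambda p^+_{k-3}+(1-b_{k-1})p^+_{k-2}.$$

Let $2j+1>1$ be a proper divisor of $2k+1$, and evaluate at a root $\lambda$ of $p_j=p_j^+$. There $p_k=p_k^+=0$ and $\lambda^2\ne0,1$. Also $p^+_{k-2}=\lambda p^+_{k-1}\ne0$ and $p^+_{k-3}=(\lambda^2-1)p^+_{k-1}$. Thus

$$(1-b_{k-2})(\lambda^2-1)+(1-b_{k-1})=0,$$

which forces $b_{k-2}=b_{k-1}=1$. ∎

**Remark 2.** For $n\ge10$ there are thus one, two or four optimal sign patterns. There are four exactly when $2n-1$ and $2n+1$ are twin primes.

**Theorem 3.5.** *For arbitrary nonzero complex weights and $1\le L\le n$,*

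$$\nu_n(\sigma)\ge Ln-\binom L2-\frac12\binom L3 .$$

*In particular, $\nu_n(\sigma)\ge\frac43n^{3/2}-O(n)$ uniformly in the weights.*

*Proof.* Let $g=\gcd(p_j,p_k)$ with $j<k$. The polynomials $g(\lambda)$ and $g(-\lambda)$ divide $p_k$ and $q_k$ respectively, so they are coprime. Both divide $D_{j,k}$, whence $\deg g\le(k-j-1)/2$.

The degree of a least common multiple is at least the sum of the degrees minus the sum of the degrees of all pairwise gcds. Apply this to $p_{n-L+1},\dots,p_n$. For the last statement take $L=\lfloor2\sqrt n\rfloor$. ∎

## 4. Periodicity of the signs that lower the degree

We now regard $\sigma$ as an infinite sequence. It has *period* $N$ if $\sigma_{i+N}=\sigma_i$ for all $i\ge1$. Put

$$E_n=\frac{n(n+1)}2-\nu_n .$$

Each root contributes to $E_n$ one less than the number of $k\le n$ for which $p_k$ vanishes there.

**Definition.** The *order* of a root $\lambda$ of $p_k$ is the multiplicative order of $\zeta$, where $\bar\lambda=\zeta+\zeta^{-1}$. It divides $2k+1$. A *triple* $(u,v,d)$ consists of odd positive integers with $u<v$ and $d\ge3$. Its indices are

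$$j=\frac{ud-1}2,\qquad k=\frac{vd-1}2 .$$

We denote by $\Gamma(u,v,d)$ the number of common roots of $p_j$ and $p_k$ that have order $d$.

Let $0<\eta<1$. For a given $d$, there are at most $\frac d2\cdot\frac{2n+1}{d}\le2n$ pairs $(\lambda,k)$ with $k\le n$ and $\lambda$ a root of $p_k$ of order $d$. So the roots of order at most $\eta n$ contribute at most $\eta n^2$ to $E_n$. Therefore

$$E_n\le\eta n^2+\sum_{u<v\le3/\eta}\ \ \sum_{\eta n<d\le(2n+1)/v}\Gamma(u,v,d).\tag{4.1}$$

The following lemma, proved in the appendix, produces a periodic stretch of signs.

**Lemma 4.1.** *For each $0<\varepsilon<\frac12$ there are $N_\varepsilon$, $n_\varepsilon$ and $\delta>0$ with the following property. Suppose that $n\ge n_\varepsilon$ and $\nu_n(\sigma)\le(\frac12-\varepsilon)n^2$. Then there are $N\le N_\varepsilon$, odd $u<v\le6/\varepsilon$, and a set $\mathcal D$ of at least $\delta n$ odd integers in $(\varepsilon n/2,n]$, all congruent modulo $2N$, such that*

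1. *$\Gamma(u,v,d)\ge\delta n$ for every $d\in\mathcal D$;*
2. *$\sigma_{i+N}=\sigma_i$ for $(u\min\mathcal D-1)/2\le i\le(v\max\mathcal D-1)/2$.*

To carry the periodicity back to the first block, we work in $\mathbb Q((1/\lambda))$ with

$$f=\lim_{k\to\infty}\frac{q_k}{p_k}=1+2\sum_{k\ge0}\frac{\sigma_{k+1}}{p_kp_{k+1}}=1+\frac2\lambda+\cdots.\tag{4.2}$$

This series determines the signs one after another, and $f(-\lambda)=1/f(\lambda)$.

Suppose that $\sigma_{i+N}=\sigma_i$ for all $i\ge j_0\ge1$. The shifted sequences solve the same recurrence, so

$$\begin{bmatrix}p_{k+N}\\ q_{k+N}\end{bmatrix}=M\begin{bmatrix}p_k\\ q_k\end{bmatrix}\qquad(k\ge j_0-1).\tag{4.3}$$

Since $D_{k,k+1}=\sigma_{k+1}$, the entries of $M$ are polynomials of degree $O(j_0+N)$, and $\det M=1$. The trace $Q$ satisfies $p_{k+2N}+p_k=Qp_{k+N}$, so it is monic of degree $N$. In particular, $Q^2-4$ is not a square in $\mathbb C(\lambda)$.

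Passing to the limit in (4.3) shows that $(1,f)^T$ is an eigenvector of $M$. Thus $M_{12}\ne0$, and $f$ is a quadratic irrational with

$$M_{12}f^2+(M_{11}-M_{22})f-M_{21}=0.$$

Let $f^*$ be its conjugate, and let $\mu=M_{22}-fM_{12}$, which is an eigenvalue of $M$. Shifting $k$ by $N$ multiplies $q_k-fp_k$ by $\mu$ and $q_k-f^*p_k$ by $\mu^{-1}$. Hence

$$\Theta_k=\frac{q_k-f^*p_k}{q_k-fp_k}\quad\text{satisfies}\quad\Theta_{k+N}=\mu^{-2}\Theta_k\qquad(k\ge j_0-1).$$

A triple with $j\ge j_0$ is called *resonant* if $\Theta_j^v=\Theta_k^u$.

**Lemma 4.2.** *Under these assumptions, consider triples with $j\ge j_0$.*

1. *For fixed $u,v$, resonance depends only on $d$ modulo $2N$. If $(u,v,d)$ is not resonant, then $\sum_{t\ge0}\Gamma(u,v,d+2Nt)\le Cd$, where $C$ depends only on $u,v,N$.*
2. *If some triple is resonant, then $f^*=-f$, we have $b_{i+N}=b_i$ for all $i\ge0$, and $\sigma$ has period $N$.*

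*Proof.* (1) Replacing $d$ by $d+2N$ shifts $j$ by $uN$ and $k$ by $vN$. This leaves $\Xi=\Theta_j^v\Theta_k^{-u}$ unchanged.

Regard $\Xi$ as a function on the compact curve defined by $\mu^2-Q\mu+1=0$. It is a rational expression in $\lambda$ and $\mu$ with $O(d)$ poles. Above a common root of $p_j$ and $p_k$ at which $M_{12}\ne0$, both $f$ and $f^*$ are finite and $q_jq_k\ne0$, so $\Xi=1$. Unless $\Xi$ is identically 1, there are only $O(d)$ such points. The polynomial $M_{12}$ has $O(d)$ roots, and roots of different orders are distinct. This proves the bound.

(2) The automorphism $\lambda\mapsto-\lambda$ sends $f$ to $1/f$. It preserves $\mathbb Q(\lambda)$, so it sends $f^*$ to $1/f^*$. It therefore multiplies every $\Theta_k$ by $f/f^*$. Resonance gives $(f/f^*)^{v-u}=1$. The only roots of unity in $\mathbb Q((1/\lambda))$ are $\pm1$, so $f^*=-f$.

We finish as in Galois's theorem on purely periodic continued fractions. By (4.2), $\chi_i=q_i+fp_i$ has leading term $2\lambda^i$ for all $i\ge-1$. The ratios $y_i=\chi_{i+1}/\chi_i$ satisfy

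$$\lambda-y_i=b_i/y_{i-1}\qquad(i\ge0).$$

The right side has leading term $b_i/\lambda$, so $y_i$ determines both $b_i$ and $y_{i-1}$. Since $y_{i+N}=y_i$ for large $i$, downward induction gives $b_{i+N}=b_i$ for all $i\ge0$. The product of $N$ consecutive $b_i$ is 1, so $\sigma$ has period $N$. ∎

**Theorem 4.3.** *Let $0<\varepsilon<\frac12$. If $n$ is sufficiently large in terms of $\varepsilon$ and $\nu_n(\sigma)\le(\frac12-\varepsilon)n^2$, then there is $N\le N_\varepsilon$ such that*

$$\sigma_{i+N}=\sigma_i\qquad(1\le i\le\varepsilon n/2).$$

*Consequently, only finitely many infinite sign sequences satisfy $\liminf\nu_n/n^2<\frac12-\varepsilon$, and every nonperiodic sequence satisfies $\nu_n\sim n^2/2$.*

*Proof.* Apply Lemma 4.1, and let $j_0$ and $k_1$ be the endpoints of the range in its second conclusion. Change the signs beyond index $k_1+N$ so that $\sigma_{i+N}=\sigma_i$ for all $i\ge j_0$. This does not affect $p_k$ for $k\le k_1$.

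We have $\sum_{d\in\mathcal D}\Gamma(u,v,d)\ge\delta^2n^2$. For large $n$, Lemma 4.2(1) shows that $(u,v,\min\mathcal D)$ is resonant. By Lemma 4.2(2), the modified sequence has period $N$. Since $k_1>\varepsilon n/2$, the first statement follows.

If the hypothesis holds for infinitely many $n$, then one value of $N\le N_\varepsilon$ occurs infinitely often, and it is a period of $\sigma$. ∎

## 5. A sharp bound for nonconstant signs

Put $\kappa=\frac12-\frac4{\pi^2}$. The next lemma shows that, for nonconstant periodic signs, resonances are confined to one arithmetic progression.

**Lemma 5.1.** *Let $\sigma$ be nonconstant with period $N$, and suppose that a resonant triple exists. Then $N$ has an odd divisor $\ell\ge3$ that divides both $2j+1$ and $2k+1$ for every resonant triple.*

*Proof.* **Step 1: the choice of $\ell$.** By Lemma 4.2, relation (4.3) holds for all $k\ge-1$, and $f^*=-f$. Therefore $M_{11}=M_{22}$ and $f^2=M_{21}/M_{12}$. Taking $k=0$ and $k=-1$ gives

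$$2M_{21}=q_N+q_{N-1}=ga,\qquad 2M_{12}=p_N-p_{N-1}=g\tilde a .$$

Here $g$ is the monic gcd, and $a,\tilde a$ are coprime monic integer polynomials with $\tilde a(\lambda)=\pm a(-\lambda)$.

If $\deg a=1$, then (4.2) gives $f^2=(\lambda+2)/(\lambda-2)$, which is the value for equal signs. Also $f^2\ne1$. Since $f$ determines $\sigma$, we conclude that $\deg a\ge2$.

By (3.2) and (4.3),

$$F_k:=\tfrac14(\tilde aq_k^2-ap_k^2)=-D_{k,k+N}/g .$$

This is an integer polynomial with leading coefficient $\pm1$ and degree $\deg a-1\ge1$. With $\lambda=z+z^{-1}$, both $\lambda D_{k,k+N}$ and $ga$ reduce to $z^N+z^{-N}$. Hence $\lambda\bar F_k=\bar a$, so $\bar F=\bar F_k$ does not depend on $k$.

Choose a root $\zeta+\zeta^{-1}$ of $\bar F$, and let $\ell$ be the order of $\zeta$. Then $\ell$ is odd and divides $N$. Let $\mathbb D$ be the set of elements of $\mathcal O$ that reduce to this root, and note that $\mathbb D=-\mathbb D$. By (3.4), it suffices to prove that $p_j$ and $p_k$ both have a root in $\mathbb D$ for every resonant triple.

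**Step 2: two rational functions.** Dividing $u$ and $v$ by their gcd, and multiplying $d$ by it, preserves $j$ and $k$. It also preserves resonance, because $\mathbb Q((1/\lambda))$ has no nontrivial roots of unity of odd order. So assume that $u,v$ are coprime.

Bézout's identity gives a monomial $\theta$ in $\Theta_j,\Theta_k$ with $\Theta_j=\theta^u$ and $\Theta_k=\theta^v$. Conjugation inverts $\theta$, and $\lambda\mapsto-\lambda$ changes its sign. So $\tau=\theta+\theta^{-1}$ is an odd function in $\mathbb Q(\lambda)$.

Let $W_v$ be the monic integer polynomial with the simple roots $\omega+\omega^{-1}$, where $\omega^v=1\ne\omega$. Let $V_v$ be the monic polynomial with the opposite roots. The polynomials $W_u,V_u,W_v,V_v$ are pairwise coprime. Computing $\Theta_k+\Theta_k^{-1}\mp2$ gives

$$(\tau-2)W_v(\tau)^2=\frac{ap_k^2}{F_k},\qquad(\tau+2)V_v(\tau)^2=\frac{\tilde aq_k^2}{F_k},\tag{5.1}$$

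and likewise with $(u,j)$ in place of $(v,k)$. Therefore $F_k/F_j=r^2$, where

$$r=\frac{p_kW_u(\tau)}{p_jW_v(\tau)}=\pm\frac{q_kV_u(\tau)}{q_jV_v(\tau)}.\tag{5.2}$$

We record three facts.

- (a) The function $r$ has equally many zeros and poles in $\mathbb D$, because $\bar F_j=\bar F_k$.
- (b) Every pole of $\tau$ is a zero of $r$, because $v>u$ and $p_j,q_j$ have no common root.
- (c) Every pole of $r$ is simple and is a root of $p_j$ or $q_j$. Indeed, $\tau$ is finite there by (b), and $W_v(\tau),V_v(\tau)$ do not both vanish.

**Step 3: counting zeros in $\mathbb D$.** Suppose that $p_l$ has no root in $\mathbb D$, where $l$ is $j$ or $k$. Then neither has $q_l$. Let $\lambda_1\in\mathbb D$ be a root of $F_l$. Since $a,\tilde a$ are coprime, (5.1) shows that $\lambda_1$ is a pole of $\tau$.

By (a)–(c), $p_j$ has a root $\lambda_0\in\mathbb D$, which is unique by (3.4). Thus $l=k$ and $0\notin\mathbb D$. Moreover $u\ge3$, since otherwise $\bar p_j$ would divide $\bar p_k$.

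In $\mathbb D$, the function $r$ has the two zeros $\pm\lambda_1$ and at most the two simple poles $\pm\lambda_0$. By (a), these are exactly its zeros and poles there. Since $q_j(\lambda_0)\ne0$, formula (5.2) gives $V_v(\tau(\lambda_0))=0$.

Let $t$ be a root of $W_u$, and suppose that $\tau(\lambda_2)=t$ for some $\lambda_2\in\mathbb D$. Then $r$ does not vanish at $\lambda_2$, and $W_v(t)\ne0$. So (5.2) forces $p_j(\lambda_2)=0$, that is, $\lambda_2=\lambda_0$. This contradicts $V_v(t)\ne0$. Hence $\tau-t$ has poles but no zeros in $\mathbb D$.

On the other hand, $\tau$ is a root of the monic polynomial

$$(X-2)W_u(X)^2-ap_j^2/F_j .$$

It follows that $F_j\tau$ is integral over $\mathbb Z[\lambda]$, so it lies in $\mathbb Z[\lambda]$. It also follows that $\tau$ has leading term $\pm\lambda^d$. Since $ap_j^2/F_j$ reduces to the polynomial $\lambda\bar p_j^2$, the reduction of $\tau$ is integral over $\mathbb F_2[\lambda]$ and is therefore a polynomial.

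Thus $(\tau-t)F_j\in\mathcal O[\lambda]$ has leading coefficient $\pm1$, and its reduction is divisible by $\bar F$. It has at least as many zeros in $\mathbb D$ as $F_j$. So $\tau-t$ has at least as many zeros as poles in $\mathbb D$, a contradiction. ∎

**Theorem 5.2.** *Let $\sigma$ be a nonconstant infinite sign sequence with period $N$. If $N$ is a power of 2, then $\nu_n\sim n^2/2$. Otherwise, with $\ell_0$ the least odd prime factor of $N$,*

$$\liminf_{n\to\infty}\frac{\nu_n(\sigma)}{n^2}\ge\frac12-\frac\kappa{\ell_0}.$$

*For every odd prime $\ell$, repeating the alternating word $(+,-,\dots,+)$ of length $\ell$ gives $\nu_n/n^2\to\frac12-\kappa/\ell$. In particular, every nonconstant sequence, periodic or not, satisfies the sharp bound*

$$\liminf_{n\to\infty}\frac{\nu_n(\sigma)}{n^2}\ge\frac13+\frac4{3\pi^2}.$$

*Proof.* Fix $\eta$. By Lemma 4.2(1), the nonresonant triples with $v\le3/\eta$ account for a number of roots that is bounded independently of $n$. If no triple is resonant, (4.1) gives $E_n=o(n^2)$. By Lemma 5.1, this covers the case where $N$ is a power of 2.

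Otherwise take $\ell$ from Lemma 5.1, and put $K_\ell=\{k\le n:\ell\mid2k+1\}$. A root of order greater than $\eta n$ belongs to at most $3/\eta$ of the polynomials $p_1,\dots,p_n$. Apart from boundedly many exceptions, if it belongs to two or more, all their indices lie in $K_\ell$. Hence

$$E_n\le\eta n^2+O(1)+\sum_{k\in K_\ell}k-\deg\operatorname{lcm}\{p_k:k\in K_\ell\}.$$

The sum is $n^2/(2\ell)+O(n)$. By reduction modulo 2, the last degree is at least half the number of $\zeta\ne1$ for which $\zeta^\ell$ has odd order at most $(2n+1)/\ell$. By (3.5), this lower bound is $4n^2/(\pi^2\ell)+o(n^2)$. Letting $\eta\to0$ gives

$$\limsup E_n/n^2\le\kappa/\ell\le\kappa/\ell_0 .$$

For the examples we use a polynomial mapping of the type studied in [4]. Here $b_i=1$ if $\ell\mid i$, and $b_i=-1$ otherwise. Extend this rule and the recurrence (3.1) to all integers. Then $p_{k+\ell}+p_{k-\ell}=Qp_k$ for all $k$. Since $b_{-i}=b_i$, induction gives $p_{-1-k}=\sigma_{k+1}p_k$ for $k\ge0$.

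With $j=(\ell-1)/2$ and $s=\sigma_{j+1}$, we thus have $p_{j-\ell}=sp_j$. Consequently,

$$p_{j+\ell i}=s^i\,p_j\;p_i^+(sQ)\qquad(i\ge0).$$

The least common multiple over $K_\ell$ has degree at most

$$j+\ell\,\nu^+_{\lfloor n/\ell\rfloor}=\frac{4n^2}{\pi^2\ell}+o(n^2).$$

So $\liminf E_n/n^2\ge\kappa/\ell$, which matches the upper bound when $\ell$ is prime. The last statement follows by taking $\ell=3$ and using Theorem 4.3 for nonperiodic sequences. ∎

## 6. Concluding remarks

For the matrices (1.1) with exact Schur complements, every choice of signs gives a diagonalizable preconditioned matrix. Equal signs minimize the number of distinct eigenvalues, and the positively stable signs maximize it. The ratio of the two worst-case degrees tends to $8/\pi^2$. Among infinite sequences, equal signs are isolated: every other sequence has a degree that is asymptotically more than 15 percent larger.

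These results concern termination and the Euclidean worst case, and the examples in Theorem 3.2 may be badly scaled. They are compatible with the condition number bounds of [11], which use a norm built from the Schur complements. They are also compatible with the experiments of [3], which use inexact solves and nonzero $A_2,A_3$. We have not determined every limit of $\nu_n/n^2$, nor whether the exponent $3/2$ in Theorem 3.5 can be raised to 2.

## Appendix. Proof of Lemma 4.1

Put $c_i=(1-b_i)/2\in\{0,1\}$. For fixed $u,v$, define

$$G_d(z)=\sum_{ud<2i<vd}c_i\,(z^{2i}+z^{-2i}+z+z^{-1})\in\mathbb F_2[z,z^{-1}].$$

**Lemma A.1.** *If a root counted by $\Gamma(u,v,d)$ reduces to $\zeta+\zeta^{-1}$, then $G_d(\zeta)=0$.*

*Proof.* Summing the two recurrences gives

$$p_k^+p_{k+1}-p_{k+1}^+p_k=2\sum_{i=1}^kc_i\,p_i^+p_{i-1}.$$

Evaluate this at the root $Z+Z^{-1}$, where $\bar Z=\zeta$, and use (3.4). The elements $Z$, $Z+1$ and $p_{k+1}(Z+Z^{-1})$ are units of $\mathcal O$, so $(Z^{vd}+1)/2\in\mathcal O$. Using $\zeta^{2k+1}=1$, we find that its reduction is

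$$\sum_{i=1}^kc_i\,\frac{\zeta^{2i}+\zeta^{-2i}+\zeta+\zeta^{-1}}{\zeta+\zeta^{-1}}.$$

The same holds for $(Z^{ud}+1)/2$, with $j$ in place of $k$. For odd $w$, the quotient $(Z^{wd}+1)/(Z^d+1)$ is a polynomial in $Z^d$ whose value reduces to 1. So the two reductions are equal. Subtracting them proves the lemma. ∎

*Proof of Lemma 4.1.* Throughout, "bounded" means bounded in terms of $\varepsilon$, and $n$ is large in terms of $\varepsilon$. "Many" means at least a positive multiple of $n$, with a factor depending only on $\varepsilon$.

Take $\eta=\varepsilon/2$ in (4.1). Since $\Gamma(u,v,d)\le n$, we obtain a pair $u,v$, a constant $\delta_0>0$, and a set $\mathcal D_0\subset(\eta n,n]$ of at least $\delta_0n$ odd integers with $vd\le3n$ and $\Gamma(u,v,d)\ge\delta_0n$. For each $d\in\mathcal D_0$, Lemma A.1 supplies at least $\delta_0n$ distinct roots of $G_d$ of multiplicative order exactly $d$.

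Let $\mathbb K=\mathbb F_2(z)$. We repeatedly use the following fact. If a nonzero element of $\mathbb K[x,x^{-1}]$ comes from a finite list depending only on $\varepsilon$, then it does not vanish at $x=z^d$ for large $d$.

**Step 1: an algebraic equation for $G_d$.** We use an auxiliary polynomial, following Stepanov's method [12]. For bounded even $h>0$, the sums $G_d$ and $G_{d+h}$ differ only near the ends of their ranges. Hence

$$G_{d+h}=G_d+R_{d,h}(z^d),\qquad R_{d,h}(x)=\sum_{e\in\{0,\pm u,\pm v\}}R_ex^e,\tag{A.1}$$

where the $R_e\in\mathbb F_2[z,z^{-1}]$ have bounded exponents. There are only boundedly many possibilities for $R_{d,h}$.

Fix an integer $H=\lceil8/\delta_0\rceil$. For many $d\in\mathcal D_0$, the next $H^2$ elements $d+h$ of $\mathcal D_0$ lie within a bounded distance of $d$. Since $(H+1)^2>H^2$, there is a nonzero $P\in\mathbb F_2[z][x,y]$, of degree at most $H$ in each of $x$ and $y$, that vanishes at the $H^2$ points

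$$\bigl(z^{-h},\,R_{d,h}(z^{-h})\bigr)\in\mathbb K^2.$$

We choose $P$ as a function of these points alone, so it comes from a finite list.

If $\zeta$ has order $d+h$ and $G_{d+h}(\zeta)=0$, then $\zeta^d=\zeta^{-h}$. By (A.1), $\zeta$ is a root of the Laurent polynomial $P(z^d,G_d(z))$. This gives at least $H^2\delta_0n\ge8Hn$ distinct nonzero roots. But the exponents of this Laurent polynomial lie in an interval of length $7Hn+O(1)$, so it vanishes identically.

Replace $P$ by an irreducible factor in $\mathbb K[x,y]$ that vanishes at $(z^d,G_d)$. By the fact above, this factor involves $y$. It is therefore irreducible in $\mathbb K(x)[y]$.

**Step 2: solving the equation.** By the pigeonhole principle, there are one such $P$ and one bounded even $h>0$ such that, for many $d\in\mathcal D_0$,

$$P(z^d,G_d)=P(z^{d+h},G_{d+h})=0.$$

Write $R=R_{d,h}$. The polynomials $P(x,y)$ and $P(z^hx,y+R(x))$ share the zero $(z^d,G_d)$. Their resultant in $y$ comes from a finite list and vanishes at $x=z^d$, so it is zero. Being irreducible, the two polynomials are proportional over $\mathbb K(x)$.

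Set

$$\Phi(x)=\sum_{e\ne0}\frac{R_ex^e}{z^{he}+1},\qquad\text{so that}\qquad\Phi(z^hx)=\Phi(x)+R(x)+R_0 .$$

Let $\tilde P(x,y)$ be $P(x,y+\Phi(x))$ made monic in $y$. The proportionality becomes

$$\tilde P(z^hx,y+R_0)=\tilde P(x,y).$$

Applying this twice in characteristic 2 gives $\tilde P(z^{2h}x,y)=\tilde P(x,y)$. A rational function of $x$ that is invariant under $x\mapsto z^{2h}x$ is constant, so $\tilde P\in\mathbb K[y]$.

The leading coefficient of $P$ in $y$ does not vanish at $x=z^d$. Hence $G_d+\Phi(z^d)$ is a root of $\tilde P$, and so it belongs to a finite list of elements of $\mathbb K$.

Put $N=huv$. Multiplication by $z^N+1$ clears the denominators of $\Phi$. Consequently, all exponents of $(z^N+1)G_d$ lie within a bounded distance of $0$, $\pm ud$ or $\pm vd$. Reading off the coefficient of $z^{2i+N}$, we obtain a bounded $C$ such that

$$b_{i+N/2}=b_i\qquad(ud+C<2i<vd-C).\tag{A.2}$$

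**Step 3: joining the ranges.** Boundedly many intervals of the form $[x,(1+1/v)x]$ cover $(\eta n,n]$. Thus many of the remaining $d$ lie in one such interval and in one residue class modulo $2N$. For two of them, $d<d'$, we have $ud'\le(v-1)d$. The ranges in (A.2) therefore overlap, and their union is a single interval.

Discard boundedly many of the smallest and largest $d$, and call the remaining set $\mathcal D$. Then (A.2) holds throughout the range in the second conclusion of the lemma, enlarged by $N$ at its upper end. On that range,

$$\sigma_{i+N}\sigma_i=b_i\cdots b_{i+N-1}=(b_i\cdots b_{i+N/2-1})^2=1 .$$

Taking $\delta\le\delta_0$ small enough completes the proof. ∎
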